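# Convolutional Neural Networks Measure Deformations of Cartoon Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Wiatowski, and Bölcskei, 2016, showed that deforming a cartoon function by $\tau$ moves the features of a contractive convolutional network by at most a constant times $\|\tau\|_\infty^{1/2}$. Such stability bounds are one-sided, and even the network with zero output satisfies them. This paper proves a converse. We give a single contractive network, which can be built from convolutions and rectified linear units, whose feature distance between any two cartoon functions $f,g$ is equivalent to their registration distance $\inf_\tau\{\|\tau\|_{H^1}+\|f(\cdot-\tau)-g\|_2\}$. The result holds in every dimension $d\ge2$, for edges of non-vanishing contrast and Hölder smoothness $\beta>3/2$, and so covers the $C^2$ edges of Donoho, 2001. The threshold $3/2$ is sharp: for $\beta<3/2$, no map into a Hilbert space, convolutional or not, has this property.

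## I. Introduction

There are two established ways of comparing images up to deformation. Registration searches for a small deformation that carries one image close to the other [1], [2], which means solving a non-convex problem for every pair. Convolutional networks map each image once into a feature space, where distances are Euclidean and classifiers are linear. A guiding hope of the theory of these networks is that the second procedure can replace the first [3].

Mallat [4] established one half of this for wavelet scattering networks: a small deformation changes the features little. Wiatowski and Bölcskei [5] treated general filters and non-linearities by observing that a contractive network inherits the stability of its input class. With this decoupling argument, Grohs, Wiatowski, and Bölcskei [6] obtained a bound of order $\|\tau\|_\infty^{1/2}$ for the cartoon functions of [7]. Later work covers Sobolev inputs [8], convolutional kernel networks [9], and deformations of low regularity [10]. Most recently, Getter and Trapasso [11] determined the Sobolev regularity at which wave-packet scattering networks become Lipschitz-stable.

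These results do not provide the other half, namely that images with close features are related by a small deformation. The closest two-sided results we know are of two kinds. Donoho and Grimes [12] showed that certain finite-dimensional families of images with moving edges become isometric to their parameter sets after smoothing, renormalizing, and passing to a limit. (In $L^2$ itself such families are nowhere differentiable [13].) There is also a theory of bi-Lipschitz embeddings of quotients of Euclidean spaces by groups of isometries, see [14]. Neither deals with the infinite-dimensional set of non-rigid deformations.

*Contributions.* We ask whether a feature distance can be equivalent to the registration distance on all cartoon functions of a given size, and we show that the smoothness $\beta$ of the edges decides the answer. For $\beta>3/2$, one explicit contractive convolutional network achieves this (Theorem 1). The network does not depend on $\beta$, on the size of the class, or on the topology of the edges. No bounded linear map achieves it, and neither do scattering networks (Remark 2). For $\beta<3/2$, no map into a Hilbert space achieves it (Theorem 2). The case $\beta=3/2$ is not settled here.

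*Notation.* Signals are real-valued and $d\ge2$. We write $B_r(x)$ for the open ball, $\mathbf 1_B$ for the indicator of $B$, $\mathcal H^{d-1}$ for surface measure, and $\operatorname{Lip}$ for the Lipschitz constant. We set $r_j:=2^{-j}$, and $h_{(r)}:=r^{-n}h(\cdot/r)$ for a function $h$ on $\mathbb R^n$. Further, $\|\tau\|_{H^1}^2:=\|\tau\|_2^2+\|D\tau\|_2^2$. For $1<\beta\le2$, the norm $\|b\|_{C^\beta}$ is the sum of $\|b\|_\infty$, $\|\nabla b\|_\infty$, and the $(\beta-1)$-Hölder constant of $\nabla b$. The symbol $\lesssim$ denotes inequality up to a constant factor.

## II. The convolutional feature extractor

Let $\phi(x):=c_d\max\{1-|x|^2,0\}^4$, normalized to have integral one. This function is radial and $C^3$, and $|\nabla\phi|\lesssim\phi^{3/4}$. The convolutional layer computes the multiscale gradient of Mallat and Zhong [15],
$$W_jf:=r_j\nabla(f*\phi_{(r_j)})=f*(\nabla\phi)_{(r_j)},\qquad j\ge0.$$
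It is followed by two pointwise non-linearities. The first, $\sigma_j:\mathbb R^d\to\mathbb R^d$, clips each coordinate to $[-r_j^{3/4},r_j^{3/4}]$. The second is
$$Q(p,q):=\frac{p\wedge q}{1+|p|^2+|q|^2},\qquad p\wedge q:=(p_iq_l-p_lq_i)_{i<l},\qquad p,q\in\mathbb R^d,$$
which is smooth and globally Lipschitz.

We allow $Q$ to be implemented approximately. Fix maps $Q_j$ with $Q_j(0)=0$ and $\sup_j\operatorname{Lip}Q_j<\infty$ such that $Q_j-Q$ is $r_j$-Lipschitz on $[-j-1,j+1]^{2d}$. One may take $Q_j=Q$. The features of $f\in L^2(\mathbb R^d)$ are
$$\Phi_jf:=\big(\sigma_j(W_jf),\ Q_j(W_jf,W_{j+1}f)\big),\qquad \Phi(f):=\kappa\,\big(f*\phi,\ \Phi_0f,\ \Phi_1f,\dots\big).\tag{1}$$
The feature norm $|||\cdot|||$ is the $\ell^2$-sum of the $L^2$-norms of the components.

Since $|\widehat{\nabla\phi}(\xi)|\lesssim\min\{|\xi|,|\xi|^{-1}\}$, we have the Bessel bound $\sum_j\|W_jf\|_2^2\lesssim\|f\|_2^2$. The non-linearities are uniformly Lipschitz, so we can fix $\kappa>0$ such that
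$$|||\Phi(f)-\Phi(g)|||\le\|f-g\|_2\qquad\text{for all }f,g\in L^2(\mathbb R^d).\tag{2}$$

The two non-linearities have separate tasks. Smooth shading produces coefficients of size $r_j$, which $\sigma_j$ passes unchanged at fine scales, while it cuts down the large coefficients produced by edges. The unit $Q$ vanishes on every straight edge, because the gradients at two scales are then parallel. It responds to bending. The idea of non-linear units that ignore one-dimensional patterns goes back to Zetzsche and Barth [16].

**Remark 1.** For $Q_j$ one may take clipping to $[-j-1,j+1]^{2d}$, followed by the piecewise affine interpolant of $Q$ on a fine regular triangulation with a vertex at $0$. Continuous piecewise affine maps with finitely many pieces are ReLU networks [17]. With this choice, $\Phi$ consists only of convolutions, affine maps across channels, and rectified linear units. It differs from the tree networks of [5], [6] in that it mixes channels, uses scale-dependent non-linearities, and does not average its outputs.

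## III. Cartoon functions

The class $\mathcal C^K_{\mathrm{CART}}$ of [6] bounds the area of the edge. We bound its smoothness, as is done in [7], and we require the edge to be visible.

**Definition 1.** Let $1<\beta\le2$ and $K\ge1$. The class $\mathcal C^{\beta,K}$ consists of the functions $f=f_1+\mathbf 1_Bf_2$ such that

(i) $f_1,f_2$ vanish outside $B_K(0)$, $|f_i|\le K$, and $\operatorname{Lip}f_i\le K$;

(ii) $B=\{b>0\}\subseteq B_K(0)$ for some $b:\mathbb R^d\to\mathbb R$ with $\|b\|_{C^\beta}\le K$ and $|b|+|\nabla b|\ge1/K$;

(iii) $|f_2|\ge1/K$ on the edge $\Gamma:=\{b=0\}=\partial B$.

The set $B$ may be empty, be disconnected, or have holes. Every real-valued, compactly supported cartoon function in the sense of [6] whose jump does not vanish lies in $\mathcal C^{2,K}$ for some $K$.

**Definition 2.** A field $\tau\in H^1(\mathbb R^d,\mathbb R^d)$ is *admissible* if $\operatorname{Lip}\tau\le1/2$. With $(F_\tau f)(x):=f(x-\tau(x))$, the *registration distance* is
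$$\mathcal D(f,g):=\inf_{\tau\text{ admissible}}\big\{\|\tau\|_{H^1}+\|F_\tau f-g\|_2\big\}.$$

For admissible $\tau$, the map $\mathrm{id}-\tau$ is a bi-Lipschitz bijection of $\mathbb R^d$, so $F_\tau$ is bounded on $L^2$. Penalizing $D\tau$ and the residual in $L^2$ has been standard since Horn and Schunck [1].

## IV. Main results

Decoupling cannot yield a Lipschitz bound on cartoon functions, since moving an edge by $s$ changes the input by about $s^{1/2}$. Our first result rests on a different fact: the feature maps (1) of a cartoon function lie in $H^1$, although they are not averaged.

**Proposition 1.** *Let $3/2<\beta\le2$ and $K\ge1$. There is a constant $C$ such that, for all $f$ satisfying (i) and (ii) and all admissible $\tau$,*
$$|||\Phi(F_\tau f)-\Phi(f)|||\le C\|\tau\|_{H^1}.$$

*Proof.* The proof is given in Appendix A. ∎

Thus the exponent $1/2$ of [6] becomes $1$, and the bound involves only the mean square of $D\tau$. The second result says that this stability costs no discriminative power.

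**Proposition 2.** *Let $3/2<\beta\le2$ and $K\ge1$. There is a constant $C$ such that, for all $f,g\in\mathcal C^{\beta,K}$,*
$$\mathcal D(f,g)\le C\,|||\Phi(f)-\Phi(g)|||.$$

*Proof.* The proof is given in Appendix B. It uses compactness and does not produce an explicit constant. ∎

Together they give the main theorem.

**Theorem 1.** *Let $\Phi$ be the contractive network (1). For every $\beta\in(3/2,2]$ and $K\ge1$, there is a constant $C\ge1$ such that*
$$C^{-1}\mathcal D(f,g)\le|||\Phi(f)-\Phi(g)|||\le C\,\mathcal D(f,g)\qquad\text{for all }f,g\in\mathcal C^{\beta,K}.\tag{3}$$
*The upper bound holds for all $f\in\mathcal C^{\beta,K}$ and $g\in L^2(\mathbb R^d)$.*

*Proof.* For admissible $\tau$, Proposition 1 and (2) give $|||\Phi(f)-\Phi(g)|||\le C\|\tau\|_{H^1}+\|F_\tau f-g\|_2$. Take the infimum over $\tau$. The lower bound is Proposition 2. ∎

The theorem is global: it does not assume that $f$ and $g$ are close or that their edges are homeomorphic. One forward pass per image determines the optimal value of every pairwise registration problem up to a constant factor.

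**Remark 2.** Linear maps and scattering networks do not satisfy (3) for large $K$.

Suppose a bounded linear map $T$ into a Hilbert space satisfies the upper bound. Then $t\mapsto T\mathbf 1_{B_t(0)}$ is Lipschitz on $[1,2]$. Let $0\ne a\in C_c^\infty(1,2)$ and $h_k(x):=a(|x|)\cos(k|x|)$. Integration by parts and the Riemann–Lebesgue lemma give
$$Th_k=\int a(t)\cos(kt)\,\frac{d}{dt}T\mathbf 1_{B_t(0)}\,dt\to0 .$$
As $\mathcal D(0,h_k/k)=\|h_k\|_2/k$, the lower bound fails.

Next let $f(x):=k^{-2}\phi(x)\cos(kx_1)$ with $k$ large. Since $\operatorname{Lip}f\le1$, we have $\|F_\tau f-f\|_2\le\|\tau\|_2$, and hence $\mathcal D(f,-f)=2\|f\|_2$. But $-f$ is within $o(\|f\|_2)$ of a translate of $f$ by $\pi/k$. In a contractive finite-depth network of [5] with pointwise non-linearities, the output filters make the response to this translation $o(\|f\|_2)$. A modulus network of any depth fails on the same pair, since only its zeroth-layer output distinguishes $f$ from $-f$.

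The number $3/2$ has a geometric meaning. A $C^\beta$ edge can carry a ripple of frequency $k$ and amplitude $k^{-\beta}$. Reversing the ripple by normal motion costs about $k^{1/2-\beta}$ in $H^1$, while sliding it along the edge by half a period costs about $k^{-1}$. Sliding is cheaper precisely when $\beta<3/2$. In that case the geometry is no longer Euclidean.

**Theorem 2.** *Let $1<\beta<3/2$ and $K\ge K_0(d)$. There are no Hilbert space $\mathcal H$, map $\Psi:\mathcal C^{\beta,K}\to\mathcal H$, and constant $C$ such that*
$$C^{-1}\mathcal D(f,g)\le\|\Psi(f)-\Psi(g)\|\le C\,\mathcal D(f,g)\qquad\text{for all }f,g\in\mathcal C^{\beta,K}.$$
*The same is true for the class $\mathcal C^K_{\mathrm{CART}}$ of [6].*

*Proof.* The proof is given in Appendix C. ∎

We close with a consequence for the classification problem that motivates [6]. The class generated by a template $f$ is
$$\mathcal O_\varepsilon(f):=\{F_\tau f+w:\ \tau\text{ admissible},\ \|\tau\|_{H^1}+\|w\|_2\le\varepsilon\}.$$
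The classes of $f$ and $g$ intersect as soon as $\varepsilon>\mathcal D(f,g)$. Up to a constant factor, the network separates them linearly in the whole remaining range.

**Corollary 1.** *In the setting of Theorem 1, let $f\ne g$ lie in $\mathcal C^{\beta,K}$ and let $\varepsilon\le\mathcal D(f,g)/(4C^2)$. Then a hyperplane separates $\Phi(\mathcal O_\varepsilon(f))$ from $\Phi(\mathcal O_\varepsilon(g))$ with margin at least $\mathcal D(f,g)/(4C)$.*

*Proof.* The two sets lie in balls of radius $\mathcal D(f,g)/(4C)$ about $\Phi(f)$ and $\Phi(g)$. These centers are at least $\mathcal D(f,g)/C$ apart. Take the bisecting hyperplane. ∎

## Appendix A. Proof of Proposition 1

Set $\gamma:=\min\{\beta-1,9/16\}>1/2$ and $\delta(x):=\operatorname{dist}(x,\Gamma)$. Let $\nu:=\nabla b/|\nabla b|$ on $\Gamma$. If $\Gamma$ is empty, all terms involving $\delta$ are absent. Constants depend only on $d,\beta,K$, and the network.

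Following Mallat [4], we split the error into a commutator and a transport term:
$$\Phi_j(F_\tau f)-\Phi_jf=\big[\Phi_j(F_\tau f)-F_\tau\Phi_jf\big]+\big[F_\tau\Phi_jf-\Phi_jf\big].$$
The non-linearities are pointwise and uniformly Lipschitz. Hence, by Lemma 3 below, the squared norms of the first brackets sum to at most a constant times $\|D\tau\|_2^2$.

For the second brackets, integrate along the segment from $x$ to $x-\tau(x)$ and change variables. With $T_t:=\tau\circ(\mathrm{id}-t\tau)^{-1}$, Lemma 2 gives
$$\sum_j\|F_\tau\Phi_jf-\Phi_jf\|_2^2\lesssim\sup_{0\le t\le1}\int|T_t|^2\sum_j|D\Phi_jf|^2\lesssim\sup_{0\le t\le1}\Big(\int|T_t|^2S^2+\sum_jr_j^{2\gamma-2}\int_{\delta\le r_j}|T_t|^2\Big),$$
where $\|S\|_{2d}\lesssim1$. We have $\|T_t\|_{H^1}\lesssim\|\tau\|_{H^1}$. The first integral is therefore $\lesssim\|\tau\|_{H^1}^2$, by Hölder's inequality and the embedding $H^1\subset L^{2d/(d-1)}$. By Lemma 1(b), the sum is $\lesssim\|\tau\|_{H^1}^2\sum_jr_j^{2\gamma-1}$, and this series converges because $\gamma>1/2$.

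The component $f*\phi$ has bounded gradient and is handled in the same way. This proves the proposition, given the following three lemmas.

**Lemma 1.** *Let $0<r\le3$ and $s>0$, let $e$ be a Lipschitz map, and let $T\in H^1$. Then*

(a) $\operatorname{vol}\{z\in B_r(x):\delta(z)\le|e(z)|\}\lesssim\int_{B_{2r}(x)}(|e|/r+|De|)$;

(b) $\int_{\delta\le s}|T|^2\lesssim s\|T\|_{H^1}^2$;

(c) $\mathcal H^{d-1}(\Gamma\cap B_r(x))\lesssim r^{d-1}$.

*Proof.* By (ii), there is $\rho>0$ such that, for each $x_0\in\Gamma$, the derivative of $b$ in the direction $\nu(x_0)$ is at least $1/(2K)$ on $B_{5\rho}(x_0)$. In this ball $\Gamma$ is a graph of bounded slope, which gives (c). Since $|b|\le K\delta$, every line in the direction $\nu(x_0)$ meets $\{\delta\le s\}\cap B_{5\rho}(x_0)$ in a set of length at most $4K^2s$.

By covering, it suffices to prove (a) for $r\le\rho$. If $\delta>\rho$ on $B_r(x)$, use Chebyshev's inequality. Otherwise $B_{2r}(x)\subseteq B_{5\rho}(x_0)$ for some $x_0\in\Gamma$. A line in the direction $\nu(x_0)$ that meets $B_r(x)$ meets $B_{2r}(x)$ in a segment $I$ of length at least $r$. On this line the set in (a) has length at most
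$$4K^2\sup_I|e|\le4K^2\int_I(|e|/r+|De|).$$
Fubini's theorem gives (a).

Claim (b) is trivial for $s>\rho$. For $s\le\rho$, cover $\{\delta\le s\}$ by boundedly many balls of radius $\rho$, and use $\sup_I|T|^2\lesssim\int_I(|T|^2+|DT|^2)$ on the same segments. ∎

**Lemma 2.** *We have $\operatorname{Lip}(\Phi_jf)\lesssim r_j^{\gamma-1}$. Moreover, almost everywhere,*
$$\sum_j|D\Phi_jf|^2\lesssim S^2+\sum_jr_j^{2\gamma-2}\mathbf 1_{\{\delta\le r_j\}},\qquad\text{where }\|S\|_{2d}\lesssim1.$$

*Proof.* The gradient of $f$ is $A+f_2\nu\,\mathcal H^{d-1}|_\Gamma$, where $A:=\nabla f_1+\mathbf 1_B\nabla f_2$ is bounded and vanishes outside $B_K(0)$. Put $S^2:=\sum_{j,l}|A*(\partial_l\phi)_{(r_j)}|^2$. The Littlewood–Paley inequality [18] states that the dyadic square function of a compactly supported $C^1$ kernel of mean zero is bounded on $L^p$ for $1<p<\infty$. Hence $\|S\|_{2d}\lesssim1$.

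Write $r:=r_j$ and let $i\in\{j,j+1\}$. Where $\delta>r$, we have $\partial_lW_if=A*(\partial_l\phi)_{(r_i)}$, which is bounded and is accounted for by $S$. It remains to show that $|D\Phi_jf(x)|\lesssim r^{\gamma-1}$ when $\delta(x)\le r$.

Let $x_0\in\Gamma$ be nearest to $x$. Define the constant vector $\mu:=f_2(x_0)\nu(x_0)$ and the function $m_i:=r_i\,\phi_{(r_i)}*\mathcal H^{d-1}|_\Gamma$. Lemma 1(c), the bound $|\nabla\phi|\lesssim\phi^{3/4}$, and Hölder's inequality give $0\le m_i\lesssim1$ and $|\nabla m_i|\lesssim r^{-1}m_i^{3/4}$. As $f_2\nu$ is $\gamma$-Hölder on $\Gamma$, at the point $x$ we have
$$W_if=\mu\,m_i+O(r^\gamma m_i+r),\qquad\partial_lW_if=\mu\,\partial_lm_i+O(r^{\gamma-1}).\tag{4}$$

Because $\mu\wedge\mu=0$, the product $W_jf\wedge W_{j+1}f$ is $O(r^\gamma)$ at $x$, and its derivative is $O(r^{\gamma-1})$. Together with $|W_if|\lesssim1$ and $|DW_if|\lesssim r^{-1}$, this bounds the derivative of $Q(W_jf,W_{j+1}f)$ by $O(r^{\gamma-1})$. Replacing $Q$ by $Q_j$ adds $O(1)$.

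Now consider the $k$-th coordinate of $\sigma_j(W_jf)$. It is constant near $x$ unless $|(W_jf)_k(x)|\le r^{3/4}$, so assume this inequality. By (4), its gradient is $\lesssim r^{-1}|\mu_k|m_j^{3/4}+r^{\gamma-1}$. Let $C'$ be twice the constant implied in (4). If $|\mu_k|\le C'r^\gamma$, we are done. Otherwise (4) forces $|\mu_k|m_j\lesssim r^{3/4}$, and so
$$|\mu_k|m_j^{3/4}\lesssim(|\mu_k|m_j)^{3/4}\lesssim r^{9/16}\le r^\gamma.\qquad∎$$

**Lemma 3.** *For admissible $\tau$,*
$$\|(F_\tau f)*\phi-F_\tau(f*\phi)\|_2^2+\sum_j\|W_jF_\tau f-F_\tau W_jf\|_2^2\lesssim\|D\tau\|_2^2.$$

*Proof.* Fix $x$ and $r=r_j$. Put $\bar x:=x-\tau(x)$, $\Delta(x):=\delta(\bar x)$, and $e(z):=\tau(x)-\tau(x-z)$. Up to a constant, the $j$-th commutator at $x$ is bounded by
$$r^{-d}\int_{|z|<r}|f(\bar x-z+e(z))-f(\bar x-z)|\,dz.\tag{5}$$
The commutator with $\phi$ obeys the same bound with $r=1$.

The integrand is $\lesssim|e(z)|+\mathbf 1_{\{\delta(\bar x-z)\le|e(z)|\}}$, and the indicator vanishes unless $\Delta(x)\le2r$. Let $P(z):=|z|^{1-d}\mathbf 1_{\{|z|<2\}}$. Integration along rays gives
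$$r^{-d}\int_{|z|<2r}(|e|/r+|De|)\lesssim(P_{(r)}*|D\tau|)(x).$$
By Lemma 1(a), the quantity (5) is therefore $\lesssim(r+\mathbf 1_{\{\Delta\le2r\}})\,P_{(r)}*|D\tau|$. By Young's inequality, the terms with the factor $r$ contribute $\lesssim\sum_jr_j^2\|D\tau\|_2^2$.

For the remaining terms, Lemma 1(a) with constant $e$ and a bi-Lipschitz change of variables give $\operatorname{vol}(\{\Delta\le s\}\cap B_t(x))\lesssim st^{d-1}$ for $t\le2$. Hence $\int_{B_t(x)}\Delta^{-1/2}\lesssim t^{d-1/2}$. Summing over dyadic shells, we get $P_{(r)}*\Delta^{-1/2}\lesssim r^{-1/2}$. The Cauchy–Schwarz inequality now yields
$$(P_{(r)}*|D\tau|)^2\lesssim r^{-1/2}P_{(r)}*(|D\tau|^2\Delta^{1/2}).$$
As $\operatorname{Lip}\Delta\le3/2$, we conclude that
$$\sum_j\int_{\Delta\le2r_j}(P_{(r_j)}*|D\tau|)^2\lesssim\int|D\tau|^2\sum_{j:\,5r_j\ge\Delta}(\Delta/r_j)^{1/2}\lesssim\|D\tau\|_2^2.\qquad∎$$

## Appendix B. Proof of Proposition 2

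Suppose the claim fails. Then there is a sequence of pairs $f,g\in\mathcal C^{\beta,K}$, whose index we suppress, with
$$\mathcal D(f,g)>0,\qquad\varepsilon:=|||\Phi(f)-\Phi(g)|||=o(\mathcal D(f,g)).$$
In particular $\varepsilon\to0$, since $\mathcal D(f,g)\le\|f-g\|_2$ is bounded. We pass to subsequences freely, and all statements refer to sufficiently late terms. Constants do not depend on the index. Write $f=f_1+\mathbf 1_Bf_2$ and $g=g_1+\mathbf 1_{\tilde B}g_2$, with defining functions $b,\tilde b$ and edges $\Gamma,\tilde\Gamma$.

We will use the following fact twice.

(∗) A compactly supported distribution whose convolution with $\phi$ vanishes is zero. Indeed, its Fourier transform is entire and vanishes near the origin.

By the Arzelà–Ascoli theorem, we may assume that $f_i,g_i$ converge uniformly and that $b,\tilde b$ converge locally in $C^1$. Denote limits by a star. Then $f\to f^*$ and $g\to g^*$ in $L^2$, both limits lie in $\mathcal C^{\beta,K}$, and (∗) gives $f^*=g^*$.

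By (iii), the edge of a cartoon function is its jump set, so the two limits have the same edge $\Gamma^*$. Both $b^*$ and $\tilde b^*$ change sign across $\Gamma^*$. The sign of $b^*\tilde b^*$ therefore extends to a locally constant function on $\mathbb R^d$, which equals $+1$ far from the origin. Thus $B^*=\tilde B^*$.

*Charts.* Let $\eta\in(0,1/10]$ be a small number, to be fixed in Lemma 7 independently of the charts. At each point of $\Gamma^*$, take Euclidean coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ with the $t$-axis along the inner normal. Put
$$Y:=\{|y|<4\rho\},\qquad Z:=Y\times(-4\rho,4\rho),\qquad Z':=\{|y|<\rho,\ |t|<\rho\}.$$
Choose $\rho\le\eta$ so small that $\partial_tb$, $\partial_t\tilde b$, and $|f_2|$ are at least $1/(2K)$ on $Z$, and that
$$B\cap Z=\{t>u(y)\},\qquad\tilde B\cap Z=\{t>\tilde u(y)\},\qquad|\nabla u|,|\nabla\tilde u|\le\eta,\qquad|u|,|\tilde u|\le\rho/2.$$
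The functions $u,\tilde u$ are bounded in $C^\beta$, and $v:=\tilde u-u\to0$ in $C^1$.

Fix finitely many charts whose sets $Z'$ cover $\Gamma^*$; there are none if $\Gamma^*$ is empty. The set $\Sigma:=\Gamma\cup\tilde\Gamma\cup(B\triangle\tilde B)$ eventually lies in every neighborhood of $\Gamma^*$. In each chart, fix $\zeta\in C_c^\infty(\{|y|<3\rho\})$ with $0\le\zeta\le1$ and $\zeta=1$ for $|y|\le2\rho$. Define
$$h:=(g-f)\mathbf 1_{\mathbb R^d\setminus\Sigma},\qquad E:=\|h\|_2+\sum_{\text{charts}}\|\zeta v\|_{H^{1/2}},\qquad V:=\sum_{\text{charts}}\|v\|_{L^2(Y)}.$$
Thus $E$ measures the difference in shading and the displacement of the edge.

Lemma 4 below shows that $\mathcal D(f,g)\lesssim E$. Hence $E>0$ and $\varepsilon=o(E)$. From this, Lemmas 5–7 deduce that each term of $E$ is $o(E)$. This contradiction proves the proposition.

We first record a property of $H^{1/2}$. On $(d-1)$-dimensional sets we use the norm
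$$\|w\|_{H^{1/2}}^2=\int|w|^2+\iint\frac{|w(x)-w(x')|^2}{|x-x'|^d}.$$
Since $\gamma>1/2$, the kernel $|x-x'|^{2\gamma-d}$ is locally integrable in dimension $d-1$. Multiplication by bounded $\gamma$-Hölder functions is therefore bounded for this norm.

In each chart, $b(y,\tilde u(y))=v(y)\int_0^1\partial_tb(y,u+\lambda v)\,d\lambda$. The integral and its reciprocal are bounded in $C^\gamma$. As the sets $Z'$ form a fixed open cover of $\Gamma^*$, it follows that in each chart
$$\|v\|_{H^{1/2}(Y)}\lesssim\|b\|_{H^{1/2}(\tilde\Gamma)}\lesssim E.\tag{6}$$

**Lemma 4.** *We have $\mathcal D(f,g)\lesssim E$. Moreover, $\tilde f:=f_1+\mathbf 1_{\tilde B}f_2$ satisfies*
$$\|g-\tilde f\|_2\lesssim\|h\|_2+V.\tag{7}$$

*Proof.* The function $g-\tilde f$ equals $h$ off $\Sigma$, and it is $4K$-Lipschitz on either side of $\tilde\Gamma$. If $(y,t)$ lies strictly between the two graphs, then $(y,t-v(y))$ lies outside $\Sigma$ and on the same side of $\tilde\Gamma$. Hence $|g-\tilde f|(y,t)\le|h(y,t-v(y))|+4K|v(y)|$. Squaring and integrating gives (7).

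Fix a field $X\in C_c^\infty$ with $X\cdot\nabla b^*>0$ on $\Gamma^*$. For $x\in\tilde\Gamma$, there is a unique small $\vartheta(x)$ with $b(x-\vartheta(x)X(x))=0$. By the implicit function theorem, $\vartheta$ is bounded in $C^\beta$ in every chart. It tends to zero uniformly, and therefore in $C^1$. On $\tilde\Gamma$,
$$b(x)=\vartheta(x)\int_0^1X(x)\cdot\nabla b\big(x-\lambda\vartheta(x)X(x)\big)\,d\lambda .$$
This integral and its reciprocal are again bounded in $C^\gamma$, so (6) gives $\|\vartheta\|_{H^{1/2}(\tilde\Gamma)}\lesssim E$.

We extend $\vartheta$ to $\mathbb R^d$ by Gagliardo's construction [19]. Split it by a fixed smooth partition of unity subordinate to the sets $Z'$. Extend each piece $w(y)$ by $(w*\varrho_{(|t-\tilde u(y)|)})(y)$, where $\varrho$ is a mollifier on $\mathbb R^{d-1}$. Then multiply by a fixed cutoff that is supported in $Z$ and equals one on $Z'$. This operation is bounded on $W^{1,\infty}$. After flattening the graph, Plancherel's theorem shows that it is also bounded from $H^{1/2}$ to $H^1$.

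Let $T$ be the sum of the extended pieces, and put $\tau:=TX$. Then $\|\tau\|_{H^1}\lesssim E$ and $\|\tau\|_\infty+\operatorname{Lip}\tau\to0$. In particular $\tau$ is admissible.

The function $F_\tau b$ vanishes on $\tilde\Gamma$ and is strictly increasing in $t$ on each $Z'$, so it has the sign of $\tilde b$ there. Outside the sets $Z'$, both functions have the sign of $b^*$. Thus $F_\tau\mathbf 1_B=\mathbf 1_{\tilde B}$, and so $\|F_\tau f-\tilde f\|_2\le2K\|\tau\|_2$. With (6) and (7), this gives $\mathcal D(f,g)\lesssim E$. ∎

The low-pass output controls the lower-order terms.

**Lemma 5.** *We have $h/E\to0$ weakly in $L^2$, and $V=o(E)$.*

*Proof.* By (6) and the compactness of the embedding $H^{1/2}(Y)\subset L^2(Y)$, we may assume that $v/E\to v^*$ in $L^2(Y)$ in each chart. We may also assume that $h/E\to h^*$ weakly in $L^2$.

By (7), the sequence $(g-\tilde f)/E$ is bounded in $L^2$. It differs from $h/E$ only on $\Sigma$, whose volume tends to zero, so it also converges weakly to $h^*$. The sequence $(\tilde f-f)/E=f_2(\mathbf 1_{\tilde B}-\mathbf 1_B)/E$ is bounded in $L^1$. It converges weakly to a measure $\mu^*$ on $\Gamma^*$, given in each chart by $-f_2^*v^*\,dy$.

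Since $\|(g-f)*\phi\|_2\lesssim\varepsilon=o(E)$, fact (∗) gives $h^*+\mu^*=0$. The two summands are mutually singular, so both vanish. As $f_2^*\ne0$ on $Z$, we get $v^*=0$. ∎

The clipped channels recover the shading.

**Lemma 6.** *We have $\|h\|_2=o(E)$.*

*Proof.* Let $O_j:=\{x:\operatorname{dist}(x,\Sigma)>r_j\}$. On $O_j$ we have $W_jh=W_jg-W_jf$ and $|W_jf|,|W_jg|\le2Kr_j$. For $j\ge j_0$, with $j_0$ fixed and large, $\sigma_j$ leaves these values unchanged. Hence
$$\sum_{j\ge j_0}\|\mathbf 1_{O_j}W_jh\|_2^2\lesssim\varepsilon^2.\tag{8}$$

We reconstruct $h$ from these coefficients by a one-sided reproducing formula, in the manner of Rychkov [20]. Let $e$ be a unit vector, taken as the last coordinate direction, and let $L:=10d$. Choose $\omega\in C_c^\infty(B_1(-Le))$ with integral one and vanishing first moments. Set $\Theta:=\phi*\phi_{(1/2)}*\omega$. Then
$$\Theta-\Theta_{(2)}=\phi*\big(\phi_{(1/2)}*\omega-\phi_{(2)}*\omega_{(2)}\big).$$
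The bracket is smooth, its moments of orders zero and one vanish, and it is supported in the box $R:=(-5,5)^{d-1}\times(-2L-5,-L+5)$. It therefore equals $\operatorname{div}\Xi$ for some $\Xi\in C_c^\infty(R,\mathbb R^d)$, and $\int\Xi_i=-\int x_i\operatorname{div}\Xi=0$. Telescoping gives, in $L^2$,
$$h=h*\Theta_{(2r_{j_0})}+\sum_{j\ge j_0}\Xi_{(r_j)}*W_jh,\tag{9}$$
where each convolution in the sum includes a scalar product.

The complement of $\Sigma$ is a union of boundedly many sets $U$, each with an associated direction $e$:

- the part of a set $Z'$ above both graphs, with $e$ pointing up;
- the part of a set $Z'$ below both graphs, with $e$ pointing down;
- the complement of the union of the sets $Z'$, with any $e$.

There is a fixed $\rho'>0$ such that, for $x\in U$, the truncated cone $x+\{z:|z|<\rho',\ z\cdot e>|z|/\sqrt2\}$ avoids $\Sigma$. If $j_0$ is large and $j\ge j_0$, this cone contains the $2r_j$-neighborhood of $x-r_jR$. Thus $x-r_jR\subseteq O_j$, and on $U$ we may replace $W_jh$ by $\mathbf 1_{O_j}W_jh$ in (9).

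Since $\Xi$ is smooth and has mean zero, $\sum_j|\widehat\Xi(r_j\xi)|^2\lesssim1$. Plancherel's theorem, the Cauchy–Schwarz inequality, and (8) now give
$$\|h\|_{L^2(U)}\lesssim\|h*\Theta_{(2r_{j_0})}\|_2+\varepsilon.$$
Convolution with a fixed test function is compact on $L^2(B_K(0))$. By Lemma 5, the right-hand side is therefore $o(E)$. ∎

Finally, the channels $Q_j$ recover the edge.

**Lemma 7.** *If $\eta$ is small enough, then $\|\zeta v\|_{H^{1/2}}=o(E)$ in each chart.*

*Proof.* By (2), (7), and Lemmas 5 and 6,
$$\tilde\varepsilon:=|||\Phi(\tilde f)-\Phi(f)|||=o(E).$$
Distances between values of $Q$ are unchanged by orthogonal changes of coordinates, so we may compute them in the coordinates of the chart. In this proof, $C_0$, $C_1$, and the constants in $O(\cdot)$ depend neither on $\eta$ nor on the chart. The constant $C$ may depend on both.

Fix $j_1$ with $r_{j_1}\le\rho/2$. Let $j\ge j_1$, $r:=r_j$, $|y|<3\rho$, and $|s|\le1/4$. For $0\le\lambda\le1$, define
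$$u_\lambda:=u+\lambda v,\qquad f^\lambda:=f_1+\mathbf 1_{\{t>u_\lambda\}}f_2\ \text{ on }Z,\qquad x_\lambda:=(y,u_\lambda(y)+rs).$$
Then $B_r(x_\lambda)\subset Z$, and on $Z$ we have $f^0=f$ and $f^1=\tilde f$. Put
$$p^1(\lambda):=W_jf^\lambda(x_\lambda),\qquad p^2(\lambda):=W_{j+1}f^\lambda(x_\lambda).$$
Let $\phi^1:=\phi$ and $\phi^2:=\frac12\phi_{(1/2)}$, and let $t_\lambda(z):=s+(u_\lambda(y)-u_\lambda(y-rz))/r$ for $z\in\mathbb R^{d-1}$, $|z|\le1$. Then
$$p^i(\lambda)=\iint\nabla\phi^i(z,t)\Big[f_1\big(x_\lambda-r(z,t)\big)+\mathbf 1_{\{t<t_\lambda(z)\}}f_2\big(x_\lambda-r(z,t)\big)\Big]dz\,dt.$$

Let $c$ be the value of $f_2$ at the center of the chart, so that $1/(2K)\le|c|\le K$. We have $f_2=c+O(\eta)$ on $Z$ and $|t_\lambda(z)-s|\le\eta$. Set
$$m_i(s):=\int\phi^i(z,s)\,dz,\qquad\Omega_rv(y):=\int_{|z|<1}|v(y)-v(y-rz)|\,dz.$$
Using $\int\nabla\phi^i=0$, and then differentiating in $\lambda$, we obtain
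$$p^i=c\,m_i(s)e_d+O(\eta),$$
$$\dot p^i=\frac cr\int\nabla\phi^i(z,s)\big(v(y)-v(y-rz)\big)dz+O\Big(\frac\eta r\,\Omega_rv(y)+|v(y)|\Big).$$

At the point $(cm_1e_d,cm_2e_d)$, the differential of the $(l,d)$-component of $Q$, for $l<d$, is
$$(\dot p^1,\dot p^2)\mapsto\frac{c\,(m_2\dot p^1_l-m_1\dot p^2_l)}{1+c^2(m_1^2+m_2^2)}.$$
At $(p^1,p^2)$, the differential differs from this by $O(\eta)$. Define $\ell^s(z):=m_2(s)\phi^1(z,s)-m_1(s)\phi^2(z,s)$. Since $\int\nabla\ell^s=0$, we get
$$\frac d{d\lambda}\big(Q_{ld}(p^1,p^2)\big)_{l<d}=-\frac{c^2}{1+c^2(m_1^2+m_2^2)}\cdot\frac{((\nabla\ell^s)_{(r)}*v)(y)}r+O\Big(\frac\eta r\,\Omega_rv(y)+|v(y)|\Big).$$

The main term does not depend on $\lambda$. Integrate over $\lambda\in[0,1]$. The increments of $Q$ and $Q_j$ differ by $O(\Omega_rv(y)+|v(y)|)$, which fits into the error term because $r\le\eta$. The increment of $Q_j$ is at most $|\Phi_j\tilde f(x_1)-\Phi_jf(x_0)|$. By Lemma 2, $|\Phi_jf(x_1)-\Phi_jf(x_0)|\le Cr^{\gamma-1}|v(y)|$. Therefore
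$$|((\nabla\ell^s)_{(r)}*v)(y)|\le C_0\eta\,\Omega_rv(y)+Cr\,|(\Phi_j\tilde f-\Phi_jf)(x_1)|+Cr^\gamma|v(y)|.\tag{10}$$

Extend $v$ by zero outside $Y$, put $w:=\zeta v$, and multiply (10) by $\zeta(y)$. Moving $\zeta$ inside the convolution and inside $\Omega_r$ costs at most $Cr\int_{|z|<1}|v(y-rz)|\,dz$. Now square, integrate in $y$ and $s$, divide by $r$, and sum over $j\ge j_1$. We use three facts:

- the map $(y,s)\mapsto x_1$ has Jacobian $r$;
- $\sum_jr_j^{2\gamma-1}<\infty$;
- $\sum_jr_j^{-1}\min\{1,r_j|\xi|\}^2=O(|\xi|)$.

By Plancherel's theorem, the result is
$$\int|\widehat w(\xi)|^2\sum_{j\ge j_1}\frac{G(r_j\xi)}{r_j}\,d\xi\le C_1\eta^2\int|\xi||\widehat w(\xi)|^2d\xi+C(\tilde\varepsilon^2+V^2),\tag{11}$$
where $G(\xi):=|\xi|^2\int_{-1/4}^{1/4}|\widehat{\ell^s}(\xi)|^2ds$.

Let $\varphi:=\phi(\cdot,0)$, a non-negative radial function. Then $m_1(0)=m_2(0)$, and
$$\widehat{\ell^0}(\xi)=m_1(0)\big(\widehat\varphi(\xi)-\widehat\varphi(\xi/2)\big)=-c'|\xi|^2+O(|\xi|^4)$$
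with $c'>0$. Thus the continuous function $G$ is positive on an annulus $\xi_0\le|\xi|\le2\xi_0$. It follows that the sum in (11) is at least $c_0|\xi|$ whenever $|\xi|\ge2^{j_1}\xi_0$, where $c_0>0$ depends only on $d$. The remaining frequencies contribute at most $CV^2$ to $\int|\xi||\widehat w|^2$.

This integral is finite, since $w\in C_c^1$. Choose $\eta$ with $C_1\eta^2\le c_0/2$ and absorb the first term on the right of (11). We obtain $\|w\|_{H^{1/2}}^2\le C(\tilde\varepsilon^2+V^2)=o(E^2)$. ∎

## Appendix C. Proof of Theorem 2

We construct rippled edges whose registration distances imitate the quotient of a high-dimensional torus by a circle. We then apply the Fourier argument that Khot and Naor [21] used for flat tori. In this appendix, the constants in $\lesssim$ depend only on $d$.

*Frequencies.* Fix an integer $N\ge2$. Choose $n$ so large that $M:=(2n+1)^N$ satisfies $60Me^{-n/32}\le1/2$. There are at most $M$ vectors $l\in\mathbb Z^n$ with $0<\|l\|_1\le N$. Each is orthogonal to a uniformly random $m\in\{M,\dots,2M\}^n$ with probability at most $1/(M+1)$. Hence we can fix such an $m$ with
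$$l\in\mathbb Z^n\setminus\{0\},\quad l\cdot m=0\quad\Longrightarrow\quad|l|^2\ge\|l\|_1>N.\tag{12}$$
In particular, the $m_i$ are distinct.

For $\theta,\theta'\in\mathbb T^n:=(\mathbb R/2\pi\mathbb Z)^n$, put
$$R(\theta,\theta')^2:=\min_s\sum_i\big|e^{\mathrm i\theta_i'}-e^{\mathrm i(\theta_i+sm_i)}\big|^2=2n-2\max_s\sum_i\cos(\theta_i'-\theta_i-sm_i).$$
Let $\theta,\theta'$ be independent and uniform. For fixed $s$, Hoeffding's inequality shows that the last sum exceeds $n/4$ with probability at most $e^{-n/32}$. The sum is $2Mn$-Lipschitz in $s$. A union bound over $60M$ equally spaced points of $[0,2\pi)$ therefore gives
$$\mathbb P\big(R(\theta,\theta')^2\ge n\big)\ge1/2.\tag{13}$$

*Cartoon functions.* Fix a smooth function $b_0$ that defines a bounded connected domain and equals $t$ on the cube $[-4,4]^d\ni(y,t)$. We choose it and $K_0=K_0(d)$ so that (ii) holds with constant $K_0/2$. Let $\omega\in C_c^\infty(-2,2)$ satisfy $0\le\omega\le1$ and $\omega=1$ on $[-1,1]$, and let $\zeta(y):=\prod_i\omega(y_i)$. Fix $\beta'\in(\beta,3/2)$. For large $k$, set
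$$a:=k^{-\beta'},\qquad\alpha:=a\sqrt{kM},\qquad P_\theta(s):=\sum_i\cos(m_is+\theta_i),\qquad u_\theta(y):=a\,\zeta(y)P_\theta(ky_1).$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $n$ and $M$ fixed, uniformly in $\theta$ and $\theta'$. Note that $ak\to0$. Also $1/k=o(\alpha)$, because $\beta'<3/2$.

Let $f_\theta$ be the indicator of $\{b_0-u_\theta(y)\omega(t)>0\}$. On the cube, $f_\theta=\mathbf 1_{\{t>u_\theta(y)\}}$. As $\|u_\theta\|_{C^\beta}\to0$, we have $f_\theta\in\mathcal C^{\beta,K}$ for large $k$. The edges are smooth and have uniformly bounded area, so after enlarging $K_0$ we also have $f_\theta\in\mathcal C^K_{\mathrm{CART}}$.

Lemma 8 below provides three estimates:
$$\mathcal D(f_\theta,f_{\theta'})\lesssim\alpha\|\theta-\theta'\|_1,\tag{14}$$
$$\sup_s\mathcal D(f_\theta,f_{\theta+sm})=o(\alpha),\tag{15}$$
$$R(\theta,\theta')\lesssim\mathcal D(f_\theta,f_{\theta'})/\alpha+o(1).\tag{16}$$

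Suppose now that $\Psi$ and $C$ exist, and define
$$\bar\Psi(\theta):=\frac1{2\pi\alpha}\int_0^{2\pi}\Psi(f_{\theta+sm})\,ds.$$
By (14), this function is Lipschitz on $\mathbb T^n$, with $\|\partial_i\bar\Psi\|\lesssim C$. It is invariant under $\theta\mapsto\theta+sm$, so its Fourier coefficients vanish unless $l\cdot m=0$. Parseval's identity and (12) give
$$\mathbb E\|\bar\Psi(\theta)-\bar\Psi(\theta')\|^2\le\frac2N\sum_i\mathbb E\|\partial_i\bar\Psi\|^2\lesssim\frac{C^2n}N.$$
By (15), $\bar\Psi(\theta)=\Psi(f_\theta)/\alpha+o(1)$. By (16) and (13), the left-hand side is therefore $\gtrsim n/C^2$ for large $k$. Thus $N\lesssim C^4$. Since $N$ was arbitrary, this is a contradiction, and the theorem follows.

**Lemma 8.** *The estimates (14)–(16) hold for large $k$.*

*Proof of (14).* Take $\tau(y,t):=(u_{\theta'}-u_\theta)(y)\,\omega(kMt)\,e_d$. Its Lipschitz constant is $O(ak)=o(1)$, so it is admissible. Since $kM|u_{\theta'}|\le1$, the increasing function $t\mapsto t-\tau_d(y,t)$ sends $u_{\theta'}(y)$ to $u_\theta(y)$. Hence $F_\tau f_\theta=f_{\theta'}$. Moreover, $|\tau|+|D\tau|\lesssim akM\|\theta-\theta'\|_1$, and the support of $\tau$ has volume $\lesssim1/(kM)$. This gives (14).

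*Proof of (15).* Let $0\le s\le2\pi$. Take $\tau:=-(s/k)\,\omega_0e_1$, where $\omega_0\in C_c^\infty((-4,4)^d)$ is fixed and equals one on $[-3,3]^d$. On the cube, $F_\tau f_\theta$ is the indicator of $\{t>u_\theta(y+se_1/k)\}$, and outside the cube nothing changes. Since $P_{\theta+sm}=P_\theta(\cdot+s)$, this graph differs from that of $u_{\theta+sm}$ by $O(a/k)$. The total cost is $O(1/k+\sqrt{a/k})=O(1/k)=o(\alpha)$.

*Proof of (16).* Let $\tau=(\tau',\tau_d)$ be admissible, with cost
$$\varepsilon:=\|\tau\|_{H^1}+\|F_\tau f_\theta-f_{\theta'}\|_2.$$
By (14), we may assume that $\varepsilon=O(\alpha)$. Then $\|\tau\|_2\to0$, and the Lipschitz bound gives $\|\tau\|_\infty\to0$.

Let $I':=[-3/4,3/4]^{d-1}$ and $I:=[0,1/2]^{d-1}$. On $I'\times[-1,1]$, the function $t-\tau_d(y,t)-u_\theta(y-\tau'(y,t))$ is $1$-Lipschitz in $y$ and increases in $t$ at rate at least $1/3$. Hence $F_\tau f_\theta=\mathbf 1_{\{t>w(y)\}}$ there, for a $3$-Lipschitz function $w=o(1)$. With $\chi(y):=\tau(y,w(y))$, we have
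$$\chi_d(y)=w(y)-aP_\theta\big(ky_1-k\chi_1(y)\big),\qquad\|w-u_{\theta'}\|_{L^1(I')}\le\varepsilon^2=O(a^2k)=o(a).\tag{17}$$
We also have the trace estimate
$$\|\chi(\cdot+he_1)-\chi(\cdot+h'e_1)\|_{L^2(I)}\lesssim|h-h'|^{1/2}\varepsilon,\qquad|h|,|h'|\le1/8.\tag{18}$$
To see this, flatten the graph of $w$ and join the two points by a path that goes up to height $t$, across, and down again. Then average over $0<t<|h-h'|$ and apply the Cauchy–Schwarz inequality.

For $y\in I$ and $0\le s\le8$, put $y^s:=y+se_1/k$ and evaluate the identity in (17) at $y^s$. Replacing $w(y^s)$ by $aP_{\theta'}(ky_1+s)$ causes an error $o(a)$ in $L^1(I)$. By (18), replacing $\chi_1(y^s)$ by $\chi_1(y)$ causes an error $O(ak\cdot k^{-1/2}\varepsilon)=o(a)$. Thus, in $L^1(I)$ and uniformly in $s$,
$$\chi_d(y^s)=aH(y,s)+o(a),\qquad H(y,s):=P_{\theta'}(ky_1+s)-P_\theta\big(ky_1-k\chi_1(y)+s\big).$$

Let $J(y,s):=H(y,s+1/M)-H(y,s)$, so that $|J|\le4n$. Take the inner product of $\chi_d(y^{s+1/M})-\chi_d(y^s)$ with $J$ in $L^2(I\times[0,2\pi])$. By (18),
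$$a\|J\|_2^2\lesssim(kM)^{-1/2}\varepsilon\|J\|_2+o(a),$$
and hence $\|J\|_2\lesssim\varepsilon/\alpha+o(1)$.

On the other hand, the $m_i$ are distinct and $1\le m_i/M\le2$. For every $y\in I$, Parseval's identity therefore gives
$$\int_0^{2\pi}J(y,s)^2ds=\pi\sum_i\big|e^{\mathrm im_i/M}-1\big|^2\,\big|e^{\mathrm i\theta_i'}-e^{\mathrm i(\theta_i-m_ik\chi_1(y))}\big|^2\gtrsim R(\theta,\theta')^2.$$
So $R(\theta,\theta')\lesssim\varepsilon/\alpha+o(1)$. Taking the infimum over $\tau$ proves (16). ∎

## References

[1] B. K. P. Horn and B. G. Schunck, "Determining optical flow," *Artif. Intell.*, vol. 17, 1981.

[2] A. Trouvé and L. Younes, "Metamorphoses through Lie group action," *Found. Comput. Math.*, vol. 5, 2005.

[3] J. Bruna and S. Mallat, "Invariant scattering convolution networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[4] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

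[5] T. Wiatowski and H. Bölcskei, "A mathematical theory of deep convolutional neural networks for feature extraction," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] P. Grohs, T. Wiatowski, and H. Bölcskei, "Deep convolutional neural networks on cartoon functions," *Proc. IEEE ISIT*, 2016, arXiv:1605.00031.

[7] D. L. Donoho, "Sparse components of images and optimal atomic decompositions," *Constr. Approx.*, vol. 17, 2001.

[8] M. Koller, J. Großmann, U. Mönich, and H. Boche, "Deformation stability of deep convolutional neural networks on Sobolev spaces," *Proc. IEEE ICASSP*, 2018.

[9] A. Bietti and J. Mairal, "Group invariance, stability to deformations, and complexity of deep convolutional representations," *J. Mach. Learn. Res.*, vol. 20, 2019.

[10] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity," *J. Math. Pures Appl.*, vol. 180, 2023.

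[11] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: Geometric rigidity and sharp Sobolev thresholds," arXiv:2607.21578, 2026.

[12] D. L. Donoho and C. Grimes, "Image manifolds which are isometric to Euclidean space," *J. Math. Imaging Vis.*, vol. 23, 2005.

[13] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, "The multiscale structure of non-differentiable image manifolds," *Proc. SPIE*, vol. 5914, 2005.

[14] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose, "Estimating the Euclidean distortion of an orbit space," arXiv:2506.04425, 2025.

[15] S. Mallat and S. Zhong, "Characterization of signals from multiscale edges," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, 1992.

[16] C. Zetzsche and E. Barth, "Fundamental limits of linear filters in the visual processing of two-dimensional signals," *Vision Res.*, vol. 30, 1990.

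[17] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *Proc. ICLR*, 2018.

[18] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[19] E. Gagliardo, "Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili," *Rend. Sem. Mat. Univ. Padova*, vol. 27, 1957.

[20] V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, vol. 60, 1999.

[21] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, 2006.
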